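\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bPi}{\bm{\Pi}}
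\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}

\title{Doubly Logarithmic Bounds for Greedy Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how well a greedy method can solve Bayesian A-optimal design with multivariate experiments. Known guarantees for greedy minimization of the mean-square error~(MSE) deteriorate linearly with the signal-to-noise ratio~(SNR)~$\gamma$. We ask how much of this loss remains when candidates may be ranked by any score that depends on the candidate and on past selections. For a white prior and~$k$ experiments, the best deterministic rule obtains a~$\Theta(1/\min\{k,\log\log\gamma\})$ fraction of the optimal MSE reduction in the worst case. The rule that attains this order measures progress against a moving geometric average of past precision matrices. The matching impossibility result needs no complexity assumption. In contrast, the best rule based on monotone functions of the error spectrum, a class that contains the A-, D-, and E-criteria and their mixtures, loses the exponentially larger factor~$\Theta(\log\gamma/\log\log\gamma)$.
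\end{abstract}

\section{Introduction}

Large experimental designs are often built one experiment at a time: each candidate receives a score, the best one is added, and the decision is never revisited. When the score is the decrease of a monotone supermodular cost, this procedure is~$(1-1/\eu)$-optimal~\cite{NWF}. The mean-square error~(MSE) used in A-optimal design lacks this property. Nevertheless, Chamon and Ribeiro~\cite{CR} showed that it is approximately supermodular and that, for a white prior, the classical guarantee is recovered as the signal-to-noise ratio~(SNR)~$\gamma$ vanishes. At high SNR, their certificate and later refinements~\cite{Harshaw} secure only a fraction of order~$1/\gamma$ of the optimal MSE reduction.

The score, however, need not be the cost. Indeed, \cite[Remark~1]{CR} discusses, and cautions against, the habit of using the log-determinant in place of the MSE. This raises a question that does not appear to have been studied: \emph{if the goal is a small MSE, what should greedy search optimize, and can any score remove the dependence on the SNR?} We answer it up to universal constants in the model of~\cite{CR}, in which experiments are multivariate and may be repeated. Call the \emph{loss} of a rule the worst-case ratio between the optimal MSE reduction and the one it achieves. For a white prior, designs of size~$k$, and large~$\gamma$, we prove the following.

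\begin{enumerate}
\item There is an explicit greedy rule with loss~$O(\min\{k,\log\log\gamma\})$~(Theorem~\ref{T:upper}).

\item Every deterministic greedy rule has loss~$\Omega(\min\{k,\log\log\gamma\})$, regardless of how much computation its score takes~(Theorem~\ref{T:lower}).

\item Among rules that score a candidate by a monotone function of the resulting error eigenvalues, the best loss that holds for all~$k$ is~$\Theta(\log\gamma/\log\log\gamma)$, even if the function changes at every step~(Theorem~\ref{T:spectral}).
\end{enumerate}

Hence, some dependence on the SNR is inherent to greedy design, but it is only doubly logarithmic, and no alphabetical criterion attains it. The first two results extend to general priors and targets with the exact order of dependence on their condition number. The guarantees do not involve the dimension of the parameter, the dimension of the measurements, or the size of the pool.

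\paragraph{Notation}
Vectors~($\ba$) and matrices~($\bA$) are set in boldface, and sets and multisets~($\calD$) in calligraphic type. The relation~$\bX\preceq\bY$ means that~$\bY-\bX$ is positive semi-definite~(PSD). Logarithms are natural unless marked otherwise, $\eu$ is their base, and~$[k]=\{1,\dots,k\}$. Asymptotic notation hides only universal constants.

\section{Greedy experimental design}
\label{S:problem}

Each experiment~$e$ in a finite pool~$\calE$ returns a vector~$\bm y_e=\bA_e\bm\theta+\bv_e$. The parameter~$\bm\theta\in\mathbb R^p$ has prior covariance~$\bR_\theta\succ0$. The noise has covariance~$\bR_e\succ0$ and is drawn afresh whenever the experiment is run. A \emph{design}~$\calD$ is a multiset of experiments. The best affine estimator of the target~$\bH\bm\theta$ has error covariance~\cite[Proposition~1]{CR}
\[
 \bK(\calD)=\bH\Big[\bR_\theta^{-1}+\sum_{e\in\calD}\bA_e^T\bR_e^{-1}\bA_e\Big]^{-1}\bH^T .
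\]
It is convenient to whiten the prior by setting
\[
 \bM_e=\bR_\theta^{1/2}\bA_e^T\bR_e^{-1}\bA_e\bR_\theta^{1/2},\qquad
 \bY(\calD)=\bI+\sum_{e\in\calD}\bM_e,\qquad
 \bOm=\bR_\theta^{1/2}\bH^T\bH\bR_\theta^{1/2}.
\]
An A-optimal design~$\calD^\star$ then solves
\begin{equation}\label{P:A}
 \underset{|\calD|\le k}{\text{maximize}}\quad
 f(\calD)=\Tr\bK(\emptyset)-\Tr\bK(\calD)=\Tr\big[\bOm(\bI-\bY(\calD)^{-1})\big].
 \tag{P-A}
\end{equation}
Up to sign, this is the normalized objective of~\cite{CR}.

We describe an instance by two numbers. The first is an SNR bound~$\gamma\ge\max_e\Tr\bM_e$, which here includes the prior variance. The second is a bound~$\kappa$ on the condition number of~$\bOm$, assumed invertible. Since ratios of~$f$ are unaffected by scaling, we take~$\bI\preceq\bOm\preceq\kappa\bI$. A white prior with~$\bH=\bI$ has~$\kappa=1$. We also use the effective dimension of a design,
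\begin{equation}\label{E:r}
 r(\calD)=\Tr\big[\bI-\bY(\calD)^{-1}\big],\qquad\text{for which}\qquad r(\calD)\le f(\calD)\le\kappa\,r(\calD).
\end{equation}

\begin{definition}[Greedy rule]\label{D:rule}
A \emph{greedy rule} is a deterministic real-valued score~$S$ that may depend on~$k$, $\gamma$, $\kappa$, $\bOm$, and the number of steps~$\ell$, but not on the pool. Starting from~$\calG_0=\emptyset$, it builds
\begin{equation}\label{E:greedy}
 \calG_{t+1}=\calG_t\cup\{e_{t+1}\},\qquad
 e_{t+1}\in\argmax_{e\in\calE}\ S(\bM_e;\,\bM_{e_1},\dots,\bM_{e_t}).
\end{equation}
Its \emph{loss} is the supremum of~$f(\calD^\star)/f(\calG_\ell)$ over all resolutions of ties and all instances with parameters~$(\gamma,\kappa)$ and~$f(\calD^\star)>0$.
\end{definition}

We write~$\bY_t=\bY(\calG_t)$ and take~$\ell=k$ unless stated otherwise. The method analyzed in~\cite{CR} uses the score~$f(\calG_t\cup\{e\})$, and we call it the \emph{MSE rule}. The D- and E-criteria, with arbitrary time-varying weights, also fit Definition~\ref{D:rule}. Exchange methods and convex relaxations do not.

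\begin{remark}\label{R:mask}
The MSE rule does have polynomial loss. Let~$\bOm=\bI$, $\gamma\ge64$, and~$k\ge\sqrt\gamma$, and take orthonormal vectors~$\bu,\bv_0,\dots,\bv_k$. The pool contains~$\bM_0=\sqrt\gamma(\bu\bu^T+\bv_0\bv_0^T)$, the matrices~$\ba_i\ba_i^T$ with~$\ba_i=\sqrt{\gamma/2}\,\bu+\bv_i$ for~$i\in[k]$, and~$k$ weak scalar experiments on separate coordinates, each worth~$4/\sqrt\gamma$. The rule first selects~$\bM_0$, the only candidate worth more than~$1$. Afterwards, repeating~$\bM_0$ gains less than~$2/\sqrt\gamma$ and selecting~$\ba_i$ gains
\[
 \frac{\ba_i^T\bY_t^{-2}\ba_i}{1+\ba_i^T\bY_t^{-1}\ba_i}<\frac{3/2}{\sqrt\gamma/2}=\frac3{\sqrt\gamma}.
\]
Thus, only weak experiments follow and~$f(\calG_k)\le6k/\sqrt\gamma$. The~$\ba_i$ together are worth at least~$k/2$, because their Gram matrix dominates~$\bI$. The loss is therefore at least~$\sqrt\gamma/12$.
\end{remark}

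\section{Residual SNR}
\label{S:residual}

In Remark~\ref{R:mask}, the useful component~$\bv_i$ is masked by the component along~$\bu$. That direction is already well estimated, yet the experiment is still strong there compared to the current precision. The next definition counts the directions in which this can happen.

\begin{definition}[Residual SNR]
The \emph{residual SNRs} of an experiment~$e$ given a design~$\calG$ are the eigenvalues of~$\bY(\calG)^{-1}\bM_e$. We denote by~$\nu_\tau(\calG)$ the maximum over~$e\in\calE$ of the number of residual SNRs that exceed~$\tau$.
\end{definition}

The low SNR theory continues to apply when only a few residual SNRs are large.

\begin{proposition}\label{T:residual}
Let~$\calG'$ be obtained from a design~$\calG$ by~$s\ge1$ steps of the MSE rule. For every~$\tau>0$,
\begin{equation}\label{E:residual}
 f(\calD^\star)\le\kappa k\,\nu_\tau(\calG)+\Big[1+(1+\tau)\frac ks\Big]f(\calG').
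\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

Proposition~\ref{T:residual} suggests spending half of the budget on making~$\nu_\tau$ small. To do so, define
\begin{equation}\label{E:constants}
 c=1+\log\kappa,\qquad \Gamma=\log(1+\gamma),\qquad L=1+\log\Big(1+\frac{3\Gamma}{c}\Big).
\end{equation}
For~$0\prec\bW\preceq\bY$, let~$h_i(\bW,\bY)\ge0$ be the logarithms of the eigenvalues of~$\bW^{-1}\bY$. We measure the progress of~$\bY$ over the reference~$\bW$ by
\begin{equation}\label{E:Psi}
 \Psi(\bW,\bY)=\sum_{i=1}^p\psi\big(h_i(\bW,\bY)\big),\qquad
 \psi(h)=\log\Big(1+\frac{\min\{h,3\Gamma\}}{c}\Big).
\end{equation}
The reference trails the precision through the weighted geometric mean~\cite{Bhatia}
\[
 \bW\#_\eta\bY=\bW^{1/2}\big(\bW^{-1/2}\bY\bW^{-1/2}\big)^\eta\bW^{1/2}.
\]

\begin{definition}[Lagged rule]
Given a number of steps~$m\ge8L$, let~$\eta=4L/m$ and~$\bW_0=\bI$. For~$0\le t<m$, the \emph{lagged rule} sets
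\begin{equation}\label{E:lagged}
 e_{t+1}\in\argmax_{e\in\calE}\ \Psi(\bW_t,\bY_t+\bM_e),\qquad
 \bW_{t+1}=\bW_t\#_\eta\bY_{t+1}.
\end{equation}
\end{definition}

Since~$\bW_t$ is a function of the past selections, \eqref{E:lagged} is a greedy rule. Each score costs one eigenvalue decomposition of order~$p$.

\begin{theorem}\label{T:lagged}
For~$\tau=\eu^c-1$, the design~$\calG_m$ built by the lagged rule satisfies
\begin{equation}\label{E:laggedBound}
 \nu_\tau(\calG_m)\le\frac{36L}{m}\,r(\calG_m).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

The mechanism is easiest to see when all matrices are diagonal. Along one coordinate, let~$w\le y\le x$ be the logarithms of the reference, the current precision, and the precision of a candidate whose residual SNR stays large. The coordinate contributes roughly~$(x-y)/(x-w)$ or more to the gain of the candidate. Meanwhile, the update shrinks the gap~$x-w$ by a fraction~$\eta\cdot(y-w)/(x-w)$. The two ratios add up to one, so each step either rewards the candidate or shrinks the gap. The gap starts below~$\Gamma$ and stays above~$c$, so it can halve only~$O(L)$ times. The proof carries this argument to non-commuting matrices by ordering the rows of the candidate according to their gaps.

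\section{Optimal greedy design}
\label{S:optimal}

Running the lagged rule and then the MSE rule gives our guarantee.

\begin{theorem}\label{T:upper}
Let~$\ell\ge16L$. Then~$\lceil\ell/2\rceil$ steps of the lagged rule followed by~$\lfloor\ell/2\rfloor$ steps of the MSE rule yield
\begin{equation}\label{E:upper}
 f(\calD^\star)\le\Big(1+81\,\kappa L\,\frac k\ell\Big)f(\calG_\ell).
\end{equation}
For any~$\ell\ge1$, the MSE rule alone yields~$f(\calD^\star)\le\kappa k f(\calG_\ell)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

For a white prior, $\bH=\bI$, and~$\ell=k$, the loss is at most
\[
 82\big[1+\log\big(1+3\log(1+\gamma)\big)\big].
\]
The constants have not been optimized, but this is already smaller than~$1+\gamma$ from~$26$~dB on. We next show that no choice of score improves the order of~\eqref{E:upper}.

\begin{theorem}\label{T:lower}
Let~$\ell\ge k\ge2$, $\kappa\ge1$, and~$\gamma\ge(\eu\kappa)^{55}$. For every greedy rule, there is an instance with parameters~$(\gamma,\kappa)$ on which
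\begin{equation}\label{E:lower}
 f(\calD^\star)\ge\frac{\kappa k}{48\,\ell}\,\min\Big\{\ell,\frac L{16}\Big\}\,f(\calG_\ell).
\end{equation}
This remains true if the rule breaks its own ties using any history-dependent total order on matrices.
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

Theorems~\ref{T:upper} and~\ref{T:lower} together show that, for~$\ell=k\ge2$ and~$\gamma\ge(\eu\kappa)^{55}$, the smallest loss of a greedy rule is
\begin{equation}\label{E:main}
 \Theta\left(\kappa\cdot\min\left\{k,\ \log\frac{\log\gamma}{1+\log\kappa}\right\}\right).
\end{equation}
They also determine by how much the budget must be exceeded to recover the~$1-1/\eu$ certificate. A design of size~$\ell=O(\kappa Lk)$ suffices and, when~$k\ge L$, every greedy rule needs~$\ell=\Omega(\kappa Lk)$.

The instances behind Theorem~\ref{T:lower} consist of many independent cells, in each of which an experiment takes one measurement at some level of precision. Apart from repetitions, the candidates offered to the rule all have the same distribution of levels, even conditionally on past selections. The rule thus gains nothing by choosing among them. Still, after order~$L$ selections, a candidate can be more precise than all of them in a quarter of the cells, where its useful component remains masked. These instances require very high SNR: they settle the order of growth of the loss and are not meant to describe typical problems.

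\section{Alphabetical criteria}
\label{S:spectral}

It remains to see whether a more familiar score could replace the lagged rule. In this section, $\bR_\theta$ is a multiple of the identity, $\bH=\bI$, and~$\ell=k$. Call a greedy rule \emph{spectral} if, at each step, its score is a coordinatewise nondecreasing function of the sorted eigenvalues of~$\bY_t+\bM_e$. The function may depend on the step and on the past selections. This class contains the A-, D-, and E-criteria, their nonnegative combinations, and the same criteria evaluated at an artificially lowered SNR.

\begin{theorem}\label{T:spectral}
Let~$k\ge2$.
\begin{enumerate}
\item[(a)] If~$\gamma\ge(2k^2)^{k+2}$, every spectral rule has loss at least~$k/8$.
\item[(b)] If~$\gamma\ge\eu^8$, then~$\lceil k/2\rceil$ greedy steps on~$\log\det\bY$ followed by~$\lfloor k/2\rfloor$ steps of the MSE rule have loss at most
\[
 \frac{8\log(2\gamma)}{\log\log\gamma}+3\sqrt{\log\gamma}+1 .
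\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

For large~$\gamma$, part~(a) applies to~$k=\lfloor\log\gamma/(5\log\log\gamma)\rfloor$. Thus, the best loss that a spectral rule can guarantee for all~$k$ is~$\Theta(\log\gamma/\log\log\gamma)$. At this budget, spectral rules do no better in order than selecting the single best experiment, whereas Theorem~\ref{T:upper} gives loss~$O(\log k)$. The reason is that a spectrum does not record which direction each eigenvalue came from. Raising~$k$ geometrically spaced eigenvalues by one rung each looks the same as creating one large eigenvalue. The reference~$\bW_t$ allows the lagged rule to tell these cases apart.

\section{Related work}

\paragraph{Greedy guarantees for the MSE}
Certificates for the MSE rule have been obtained from approximate supermodularity~\cite{CR} and from the submodularity ratio~\cite{DK,Bian,Harshaw}. For scalar experiments, the bound of~\cite{Harshaw} gives loss~$O(1+\gamma)$. The case~$\nu_\tau=0$ of Proposition~\ref{T:residual} is essentially that argument. Mussmann~\cite{Mussmann} studies the remaining risk rather than its reduction and shows that the approximation ratio of the MSE rule is then linear in~$\gamma$, with a matching example. Jain, Seth, and Tomar~\cite{JST} obtain SNR-free guarantees for coordinate measurements under sign or diagonal dominance conditions on the prior precision. They also give an ill-conditioned example in which the MSE rule captures an arbitrarily small fraction of the optimal reduction. These works analyze scores derived from the MSE itself. Here, the observation matrices are arbitrary and the score is the object being optimized.

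\paragraph{Optimal experimental design}
Exchange methods and roundings of convex relaxations are near-optimal for scalar experiments when the budget is large compared to the dimension or the effective dimension~\cite{Madan,LauZhou,DLM}. Such methods may discard experiments or examine the pool jointly, so Theorem~\ref{T:lower} does not apply to them. Doubly logarithmic terms also appear in iteration counts for D-optimal design with scalar experiments~\cite{Khachiyan,Madan}, where they multiply the ambient dimension. For multivariate experiments, Haddock, Murray, and Scott~\cite{HMS} analyze the greedy log-determinant rule and show that maximum-volume selections can miss singular value bounds that other selections meet.

\paragraph{Models of greedy search}
Definition~\ref{D:rule} adapts the adaptive priority algorithms of Borodin, Nielsen, and Rackoff~\cite{BNR} to designs with repetitions, with the top-ranked candidate always accepted. The idea of proving lower bounds by shrinking the set of possible inputs comes from that literature. Guiding a search by an auxiliary or time-varying objective is familiar from non-oblivious local search~\cite{FW} and distorted greedy~\cite{Harshaw}. Our proofs also use the known convexity of log-determinants along geometric means~(see, e.g., \cite{SH}) and a sequence that is conditionally identically distributed in the sense of Berti, Pratelli, and Rigo~\cite{BPR}. The facts we need about both are proved below.

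\section{Conclusions}

We asked which score greedy search should use for A-optimal design and found that the best achievable loss is doubly logarithmic in the SNR. It is attained by first lowering the residual SNR with a lagging reference and then applying the usual MSE rule. No deterministic greedy rule does better, and every monotone spectral criterion does exponentially worse. Several questions are not addressed by these results. Can randomized scores beat~\eqref{E:main} when the pool is fixed in advance? How does the optimal loss depend on the number of measurements per experiment, which grows with~$\gamma$ in our lower bound? Can the lag be tuned without knowing the number of steps?

\appendix
\section{Proofs}
\label{S:proofs}

\begin{proof}[Proof of Proposition~\ref{T:residual}]
We split each experiment into a low-rank part and a low-SNR part, and linearize the objective in the latter. Let~$\nu=\nu_\tau(\calG)$. The spectral decomposition of~$\bY(\calG)^{-1/2}\bM_e\bY(\calG)^{-1/2}$ gives PSD matrices with
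\[
 \bM_e=\bM_e'+\bM_e'',\qquad \bM_e'\preceq\tau\bY(\calG),\qquad \operatorname{rank}\bM_e''\le\nu .
\]
One of the~$s$ steps has gain~$\Delta\le f(\calG')/s$. Let~$\bY\succeq\bY(\calG)$ be the precision just before that step.

The function~$\phi(\bX)=\Tr[\bOm(\bI-\bX^{-1})]$ is increasing and concave on positive definite matrices. Adding a PSD matrix of rank~$j$ to~$\bX\succeq\bI$ lowers~$\bX^{-1}$ by a matrix of rank~$j$ that lies between~$\bm0$ and~$\bI$, and hence raises~$\phi$ by at most~$\kappa j$. Therefore,
\[
 f(\calD^\star)\le\phi\Big(\bY+\sum_{e\in\calD^\star}\bM_e\Big)
 \le\kappa k\nu+\phi(\bY)+\sum_{e\in\calD^\star}\Tr\big[\bOm\bY^{-1}\bM_e'\bY^{-1}\big].
\]
Since~$\bM_e'\preceq\tau\bY$ and~$x\le(1+\tau)x/(1+x)$ on~$[0,\tau]$, we have
\[
 \bY^{-1}\bM_e'\bY^{-1}\preceq(1+\tau)\big[\bY^{-1}-(\bY+\bM_e')^{-1}\big].
\]
Each trace in the sum is thus at most~$(1+\tau)[\phi(\bY+\bM_e)-\phi(\bY)]\le(1+\tau)\Delta$. Using~$\phi(\bY)\le f(\calG')$ gives~\eqref{E:residual}.
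\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lagged}]
Let~$g_t=\Psi(\bW_t,\bY_{t+1})-\Psi(\bW_t,\bY_t)$ and~$r=r(\calG_m)$. We bound~$\sum_tg_t$ from above in terms of~$r$ and from below in terms of~$\nu_\tau(\calG_m)$.

Simultaneous diagonalization shows that, for~$\bW\preceq\bY$,
\begin{equation}\label{E:mean}
 \bW\preceq\bW\#_\eta\bY\preceq\bY
 \qquad\text{and}\qquad
 h_i(\bW\#_\eta\bY,\bY)=(1-\eta)\,h_i(\bW,\bY).
\end{equation}
In particular, $\bI\preceq\bW_t\preceq\bY_t\preceq\bY_m$ for all~$t\le m$. For any~$\bI\preceq\bW\preceq\bY\preceq\bY_m$, the numbers~$h_i=h_i(\bW,\bY)$ satisfy
\begin{equation}\label{E:dim}
 \sum_i\frac{h_i}{c+h_i}\le\sum_i(1-\eu^{-h_i})=\Tr[\bI-\bW\bY^{-1}]\le r,
\end{equation}
where we used~$c\ge1$ and~$\eu^h\ge1+h$. Moreover, for all~$h\ge0$,
\begin{equation}\label{E:scalar}
 \psi(h)\le\frac{Lh}{c+h}
 \qquad\text{and}\qquad
 \psi(h)-\psi\big((1-\eta)h\big)\le\frac{\eta h}{c+(1-\eta)h}\le\frac{2\eta h}{c+h}.
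\end{equation}
For~$h\le3\Gamma$, the first inequality follows by taking~$x=h/c$ in
\begin{equation}\label{E:log}
 \log(1+x)\le\frac{x}{1+x}\big[1+\log(1+x)\big],\qquad x\ge0,
\end{equation}
which is a rearrangement of~$\log(1+x)\le x$. It extends to larger~$h$ because~$\psi$ is then constant. The second follows from~$\psi'(h)\le1/(c+h)$ and~$\eta\le1/2$. Telescoping and using~\eqref{E:mean}--\eqref{E:scalar} yields
\begin{equation}\label{E:gainUpper}
 \sum_{t=0}^{m-1}g_t=\Psi(\bW_m,\bY_m)+\sum_{t=0}^{m-1}\big[\Psi(\bW_t,\bY_{t+1})-\Psi(\bW_{t+1},\bY_{t+1})\big]
 \le(L+2\eta m)\,r=9Lr .
\end{equation}

For the lower bound, we need the following estimate, whose proof is given right after this one.

\begin{lemma}\label{T:rankOne}
Let~$0\prec\bW\preceq\bY$, $u=\log(1+\bb^T\bW^{-1}\bb)$, and~$d=\log(1+\bb^T\bY^{-1}\bb)$. If~$d\ge c$ and~$u\le\Gamma$, then
\[
 \Psi(\bW,\bY+\bb\bb^T)-\Psi(\bW,\bY)\ge\frac d{c+u}.
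\]
\end{lemma}

Assume~$\nu=\nu_\tau(\calG_m)\ge1$ and let~$e$ be an experiment that attains this value. Then~$\bY_m^{-1/2}\bM_e\bY_m^{-1/2}$ has eigenvalues~$z_1,\dots,z_\nu>\tau$ with orthonormal eigenvectors~$\bv_i$. The~$\nu\times p$ matrix~$\bB$ with rows~$\sqrt{z_i}\,\bv_i^T\bY_m^{1/2}$ satisfies
\begin{equation}\label{E:B}
 \bB^T\bB\preceq\bM_e\qquad\text{and}\qquad\bI+\bB\bY_m^{-1}\bB^T\succeq\eu^c\bI .
\end{equation}
Let~$u_1(t)\le\dots\le u_\nu(t)$ be the logarithms of the eigenvalues of~$\bI+\bB\bW_t^{-1}\bB^T$. They lie in~$[c,\Gamma]$ by~\eqref{E:B}, since~$\bI\preceq\bW_t\preceq\bY_m$ and~$\bM_e\preceq\gamma\bI$. Define the potential
\[
 V_t=\sum_{i=1}^\nu\log\big(c+u_i(t)\big),\qquad\text{so that}\qquad V_0-V_m\le\nu L .
\]
We claim that, for every~$t<m$,
\begin{equation}\label{E:key}
 g_t+\frac{V_t-V_{t+1}}{\eta}\ge\frac\nu2 .
\end{equation}

Fix~$t$ and write~$u_i=u_i(t)$ and~$u_i'=u_i(t+1)$. Multiplying~$\bB$ on the left by an orthogonal matrix affects neither~\eqref{E:B} nor these numbers. We may therefore assume that~$\bI+\bB\bW_t^{-1}\bB^T=\diag(\eu^{u_1},\dots,\eu^{u_\nu})$. Let~$\bb_i^T$ be the $i$-th row of~$\bB$, let~$\bB_j$ collect the first~$j$ rows, and set
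\[
 d_i=\log\Big[1+\bb_i^T\big(\bY_t+\bB_{i-1}^T\bB_{i-1}\big)^{-1}\bb_i\Big].
\]
The matrix determinant lemma gives~$\sum_{i\le j}d_i=\log\det(\bI+\bB_j\bY_t^{-1}\bB_j^T)$. Hence, the~$\eu^{d_i}$ are the successive scalar Schur complements of~$\bI+\bB\bY_t^{-1}\bB^T\succeq\eu^c\bI$, and so~$d_i\ge c$. Now use the greedy choice, the monotonicity of~$\Psi$ in its second argument, and Lemma~\ref{T:rankOne} once for each row to get
\begin{equation}\label{E:gainLower}
 g_t\ge\Psi(\bW_t,\bY_t+\bB^T\bB)-\Psi(\bW_t,\bY_t)\ge\sum_{i=1}^\nu\frac{d_i}{c+u_i}.
\end{equation}

To control the potential, consider
\[
 D_j(s)=\log\det\big[\bI+\bB_j(\bW_t\#_s\bY_{t+1})^{-1}\bB_j^T\big].
\]
In coordinates where~$\bW_t=\bI$ and~$\bY_{t+1}=\diag(y_1,\dots,y_p)$, expanding in principal minors gives
\[
 \exp D_j(s)=\sum_{\mathcal S\subseteq[p]}\det\big[(\bB_j^T\bB_j)_{\mathcal S\mathcal S}\big]\prod_{i\in\mathcal S}y_i^{-s}.
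\]
This is a nonnegative combination of exponentials in~$s$, so~$D_j$ is convex. Cauchy's interlacing theorem, convexity, and~$\bY_{t+1}\succeq\bY_t$ give, in this order,
\[
 \sum_{i\le j}u_i'\le D_j(\eta)\le(1-\eta)D_j(0)+\eta D_j(1)\le\sum_{i\le j}\big[u_i+\eta(d_i-u_i)\big],\qquad j\in[\nu].
\]
The weights~$1/(c+u_i)$ are positive and nonincreasing in~$i$. Concavity of the logarithm followed by summation by parts therefore yields
\begin{equation}\label{E:potential}
 V_{t+1}-V_t\le\sum_{i=1}^\nu\frac{u_i'-u_i}{c+u_i}\le\eta\sum_{i=1}^\nu\frac{d_i-u_i}{c+u_i}.
\end{equation}
By~\eqref{E:gainLower} and~\eqref{E:potential}, the left-hand side of~\eqref{E:key} is at least~$\sum_iu_i/(c+u_i)\ge\nu/2$, as claimed.

Summing~\eqref{E:key} over~$t$ gives~$\sum_tg_t\ge m\nu/2-\nu L/\eta=m\nu/4$. Comparing with~\eqref{E:gainUpper} proves~\eqref{E:laggedBound}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{T:rankOne}]
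By congruence, assume~$\bW=\bI$. Let~$1\le y_i\le y_i'$ be the sorted eigenvalues of~$\bY$ and~$\bY+\bb\bb^T$. Comparing determinants and traces gives
\begin{equation}\label{E:moments}
 \sum_i\int_{y_i}^{y_i'}\frac{\mathrm dx}{x}=d
 \qquad\text{and}\qquad
 \sum_i\int_{y_i}^{y_i'}\mathrm dx=\eu^u-1 .
\end{equation}
The increment of~$\Psi$ equals~$\sum_i\int_{y_i}^{y_i'}\chi(x)\,\mathrm dx/x$, where~$\chi(x)=1/(c+\log x)$ for~$x<\eu^{3\Gamma}$ and~$\chi(x)=0$ otherwise. For all~$x\ge1$,
\[
 \chi(x)\ge\frac1{c+u}+\frac{1-x\eu^{-u}}{(c+u)^2}.
\]
Indeed, the right-hand side is the tangent at~$\eu^u$ of the convex function~$1/(c+\log x)$. It is nonpositive for~$x\ge\eu^u(1+c+u)$, and this threshold is at most~$\eu^{3u}\le\eu^{3\Gamma}$ because~$c\le d\le u$. By~\eqref{E:moments}, the increment is thus at least
\[
 \frac d{c+u}+\frac{d-1+\eu^{-u}}{(c+u)^2}.
\]
The last term is positive since~$d\ge c\ge1$.
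\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Let~$m=\lceil\ell/2\rceil\ge8L$, $s=\lfloor\ell/2\rfloor\ge\ell/3$, and~$1+\tau=\eu^c=\eu\kappa$. By~\eqref{E:r} and monotonicity, $r(\calG_m)\le f(\calG_\ell)$. Substituting~\eqref{E:laggedBound} into~\eqref{E:residual} gives
\[
 f(\calD^\star)\le\Big[1+(72L+3\eu)\,\kappa\,\frac k\ell\Big]f(\calG_\ell),
\]
and~\eqref{E:upper} follows from~$L\ge1$. For the second statement, note that
\begin{equation}\label{E:subadditive}
 r(\calD)=\sum_{e\in\calD}\Tr[\bM_e\bY(\calD)^{-1}]\le\sum_{e\in\calD}\Tr[\bM_e(\bI+\bM_e)^{-1}]=\sum_{e\in\calD}r(\{e\}).
\end{equation}
Together with~\eqref{E:r}, this gives~$f(\calD^\star)\le\kappa k\max_ef(\{e\})=\kappa kf(\calG_1)\le\kappa kf(\calG_\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
We run the rule on a shrinking set of candidates and only then fix a pool on which it makes the same selections. Let~$z=\log(c^{-1}\log\gamma)\ge4$ and
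\[
 q=\min\{\ell,\lfloor z/4\rfloor\},\qquad N=16^q,\qquad n=(2N)^q,\qquad\beta=\sqrt{1+4\kappa q}.
\]
Since~$L\le z+1+\log4\le2z$ and~$\lfloor z/4\rfloor\ge z/8$, we have~$q\ge\min\{\ell,L/16\}$.

A \emph{cell} is a Euclidean space with an orthonormal basis~$\{\bu_\sigma\}$ indexed by the words~$\sigma$ over the alphabet~$[k]$ of length~$|\sigma|\le N$, including the empty word. To each word corresponds the observation vector
\[
 \ba(\sigma)=\sum_{\omega\text{ prefix of }\sigma}\beta^{|\sigma|-|\omega|}\,\bu_\omega .
\]
The parameter space is the orthogonal sum of~$\lfloor\ell/q\rfloor+1$ \emph{groups} of~$n$ cells each. We take~$\bR_\theta=\bI$ and~$\bH=\bOm^{1/2}$, where~$\bOm$ is diagonal with entry~$1$ at the empty word of each cell and~$\kappa$ elsewhere. An experiment is specified by a group and one word~$\sigma$ for each cell of that group. It takes~$n$ measurements with independent unit-variance noises, one along~$\ba(\sigma)$ in each cell. Its SNR is at most~$2n\beta^{2N}$. This does not exceed~$\gamma$, because~$\log(2n)\le N$ and therefore
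\[
 \log(2n\beta^{2N})\le N\big[1+\log(5q)+\log\kappa\big]\le48^qc\le\eu^{4q}c\le\log\gamma .
\]
All matrices are block diagonal, so~$f$ is a sum of contributions from the cells. We use two lemmas, which are proved afterwards. The first evaluates these contributions.

\begin{lemma}\label{T:cell}
In a single cell, (a)~any~$s$ measurements whose words are prefixes of one common word contribute at most~$1+s/q$, and (b)~for~$|\sigma|<N$, the~$k$ measurements with words~$\sigma1,\dots,\sigma k$ contribute at least~$\kappa(k-1)/2$.
\end{lemma}

The second prescribes the lengths of the words. For an interval~$J$ of positive integers, let~$\mu_J$ be the distribution that puts mass~$1/2$ at~$0$ and spreads mass~$1/2$ uniformly on~$J$.

\begin{lemma}\label{T:process}
To each interval~$J$ whose size is a power of two and each~$x\in J\cup\{0\}$, one can assign a subinterval~$\nxt(J,x)$, whose size is also a power of two, so that the following hold.
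\begin{enumerate}
\item[(a)] $\sum_x\mu_J(x)\,\mu_{\nxt(J,x)}=\mu_J$.
\item[(b)] Let~$J_0=[N]$, draw~$X_{t+1}$ from~$\mu_{J_t}$ given the past, and set~$J_{t+1}=\nxt(J_t,X_{t+1})$. Then, for~$0\le t\le q$,
\[
 \Pr\big[X_{t+1}>\max\{0,X_1,\dots,X_t\}\big]\ge1/4 .
\]
\end{enumerate}
\end{lemma}

Consider a group from which~$t$ \emph{distinct} experiments have been selected so far, and call it \emph{open} if~$t<q$. Each of its cells has a \emph{history}~$(x_1,\dots,x_t)$, namely the lengths of the words used there by these experiments in order of first selection. We maintain two invariants:
\begin{enumerate}
\item[(I1)] the history of a uniformly chosen cell of the group has the law of~$(X_1,\dots,X_t)$;
\item[(I2)] in each cell, all selected words are prefixes of the longest one, which is the empty word if~$t=0$.
\end{enumerate}
By~(I1), each history determines an interval~$J_t$. Call an experiment in an open group \emph{admissible} if
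\begin{enumerate}
\item[(A1)] on the cells that share any given history, its word lengths have empirical distribution~$\mu_{J_t}$;
\item[(A2)] in each cell, its word is a prefix or an extension of the longest selected word.
\end{enumerate}
Every open group has admissible experiments. Indeed, all masses of~$\mu_J$ are multiples of~$1/(2N)$. By~(I1), the number of cells with a given history is then a multiple of~$(2N)^{q-t}$, hence of~$2N$, so~(A1) can be met. Any choice of lengths is compatible with~(A2).

Let~$\mathcal C$ be the finite set of experiments that are currently admissible or have already been selected. At each of the~$\ell$ steps, let the rule select its top-ranked element of~$\mathcal C$. A repetition leaves the histories and~$\mathcal C$ unchanged. A new selection preserves~(I1) and~(I2) because of~(A1) and~(A2).

Moreover, $\mathcal C$ never grows. To see this, consider an experiment that is admissible after a new selection from its group. The cells with a given old history and interval~$J$ have been split according to the new length~$x$ in proportions~$\mu_J(x)$. On each part, the experiment has length distribution~$\mu_{\nxt(J,x)}$. By Lemma~\ref{T:process}(a), it has distribution~$\mu_J$ on their union, so it satisfied~(A1) before the selection. It also satisfied~(A2), since the old longest word is a prefix of the new one.

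After~$\ell$ steps, at most~$\lfloor\ell/q\rfloor$ groups have been closed, so one is still open. Fix lengths satisfying~(A1) in that group. By~(I1) and Lemma~\ref{T:process}(b), in at least~$n/4$ of its cells the assigned length~$x$ exceeds that of the longest selected word. In each such cell, choose a word~$\sigma$ of length~$x-1$ that has the longest selected word as a prefix. For~$j\in[k]$, let the experiment~$o_j$ use the word~$\sigma j$ in these cells. In the other cells, let it use the prefix of the longest selected word that has the assigned length. All the~$o_j$ are admissible.

Finally, let~$\calE$ consist of the selected experiments and~$o_1,\dots,o_k$. At every step, $\calE$ is contained in~$\mathcal C$ and contains the top-ranked element of~$\mathcal C$. By induction, the rule makes the same selections when it is run on the fixed pool~$\calE$. From~(I2), Lemma~\ref{T:cell}, and~$q\le\ell$,
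\[
 f(\calG_\ell)\le n\Big(\lfloor\ell/q\rfloor+1+\frac\ell q\Big)\le\frac{3n\ell}q
 \qquad\text{and}\qquad
 f(\calD^\star)\ge\frac n4\cdot\frac{\kappa(k-1)}2\ge\frac{n\kappa k}{16}.
\]
The ratio is at least~$\kappa kq/(48\ell)$, which gives~\eqref{E:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{T:cell}]
Restrict all matrices to the cell. Let~$\bM$ be the sum of~$\ba(\sigma)\ba(\sigma)^T$ over the measurements and let~$\bPi=\bI-(\bI+\bM)^{-1}$. The contribution is~$\Tr[\bOm\bPi]$, and we have~$\bPi\preceq\bI$ and~$\bPi\preceq\bM$.

(a) Assume~$s\ge1$ and let~$\omega$ be the common word. Put~$\bv=\ba(\omega)/\|\ba(\omega)\|$ and~$\bP=\bI-\bv\bv^T$, and let~$\bQ$ project onto the coordinates of the nonempty words. Then~$\|\bQ\bv\|^2\le\beta^{-2}$. For every prefix~$\sigma$ of~$\omega$,
\[
 \|\bP\ba(\sigma)\|^2\le\big\|\ba(\sigma)-\beta^{|\sigma|-|\omega|}\ba(\omega)\big\|^2\le\sum_{j\ge1}\beta^{-2j}=\frac1{4\kappa q}.
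\]
Writing~$\bQ=\bv\bv^T\bQ+\bP\bQ$, we obtain
\[
 \Tr[\bQ\bPi]=\|\bPi^{1/2}\bQ\|_F^2\le2\|\bQ\bv\|^2+2\Tr[\bP\bM\bP]\le\frac{2+2s}{4\kappa q}\le\frac s{\kappa q}.
\]
Hence, $\Tr[\bOm\bPi]\le1+\kappa\Tr[\bQ\bPi]\le1+s/q$.

(b) We have~$\ba(\sigma j)=\beta\ba(\sigma)+\bu_{\sigma j}$. Subtracting their mean from these~$k$ vectors can only decrease~$\bM$ in the PSD order. Thus, $\bM\succeq\bP'$, where~$\bP'$ projects onto the zero-sum combinations of~$\bu_{\sigma1},\dots,\bu_{\sigma k}$. It follows that~$\bPi\succeq\bP'/2$ and~$\Tr[\bOm\bPi]\ge\kappa(k-1)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{T:process}]
If~$|J|=1$, let~$\nxt(J,x)=J$, for which~(a) is immediate. If~$|J|=2^b$ with~$b\ge1$, cut~$J$ from left to right into intervals~$J^{(1)},\dots,J^{(b+1)}$ of sizes~$2^{b-1},2^{b-2},\dots,1,1$. With~$J^{(0)}=\{0\}$, define
\[
 \nxt(J,x)=J^{(\min\{j+1,\,b+1\})}\qquad\text{for }x\in J^{(j)} .
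\]
Let~$X$ have distribution~$\mu_J$. For~$1\le j\le b$, the event~$\nxt(J,X)=J^{(j)}$ has probability~$\mu_J(J^{(j-1)})=2^{-j}$. The last piece has probability~$\mu_J(J^{(b)})+\mu_J(J^{(b+1)})=2^{-b}$. Each piece is therefore chosen with probability proportional to its size, which proves~(a).

For~(b), note that one step lowers~$\log_2|J_t|$ by at most~$\sum_{j\ge1}j2^{-j}=2$ in expectation. Since~$\log_2|J_0|=4q$, Markov's inequality gives~$\Pr[|J_t|=1]\le2t/(4q)\le1/2$. If~$|J_t|\ge2$, then no earlier draw fell in a last piece, so each~$J_s$ with~$1\le s\le t$ lies strictly to the right of~$X_s$. The intervals are nested, so~$J_t$ lies strictly to the right of~$0,X_1,\dots,X_t$. Given the past, $X_{t+1}$ falls in~$J_t$ with probability~$1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:spectral}]
(a) We build a pool in which every useful experiment always produces a smaller spectrum than some other candidate. Let~$R=2k^2$ and take orthonormal vectors~$\bu_1,\dots,\bu_{k+1}$ and~$\bv_{ij}$ for~$i,j\in[k]$. The pool contains
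\begin{itemize}
\item a \emph{ladder} with matrix~$\bM_0=\sum_{j=1}^{k+1}R^j\bu_j\bu_j^T$;
\item \emph{useful} experiments~$o_1,\dots,o_k$, where~$o_i$ takes the~$k$ unit-noise measurements along~$\sqrt{R^{j+1}/2}\,\bu_j+\bv_{ij}$, $j\in[k]$;
\item $k$ \emph{decoys}, each acting on its own~$k+1$ additional coordinates, with one eigenvalue~$kR^{k+1}$ and~$k$ eigenvalues~$1/k$.
\end{itemize}
All traces are at most~$R^{k+2}\le\gamma$.

Suppose that~$t<k$ selections have been made, none of them useful and~$s$ of them the ladder. We compare the nonzero eigenvalues of~$\bY_t+\bM_e-\bI$ across candidates, omitting those of the decoys already used, which are common to the options compared. If~$s=0$, then~$o_i$ produces the eigenvalues~$R^{j+1}/2+1$, $j\in[k]$. These are smaller than the eigenvalues~$R^{j+1}$ produced by the ladder.

If~$s\ge1$, then~$o_i$ leaves~$sR^{k+1}$ unchanged and replaces each~$sR^j$, $j\in[k]$, by the two eigenvalues of
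\[
 \begin{bmatrix}sR^j+R^{j+1}/2&\sqrt{R^{j+1}/2}\\ \sqrt{R^{j+1}/2}&1\end{bmatrix}.
\]
This matrix has determinant~$sR^j$ and trace less than~$sR^{j+1}$. Its larger eigenvalue thus lies in~$[R^{j+1}/2,\,sR^{j+1})$, and its smaller one is at most~$2s/R<1/k$. An unused decoy, on the other hand, keeps~$sR,\dots,sR^{k+1}$ and adds~$kR^{k+1}$ and~$k$ copies of~$1/k$. Match the larger eigenvalues with the~$sR^{j+1}$, the smaller ones with the copies of~$1/k$, and the unchanged~$sR^{k+1}$ with~$kR^{k+1}$. This shows that the sorted spectrum produced by the decoy dominates that produced by~$o_i$.

Hence, some resolution of ties never selects a useful experiment, and no resolution does if the score is strictly increasing. The ladder has rank~$k+1$, and by~\eqref{E:subadditive} each selection of a decoy is worth at most~$2$. Therefore, $f(\calG_k)\le3k+1\le4k$. In contrast, for each~$j$, the~$k$ vectors~$\sqrt{R^{j+1}/2}\,\bu_j+\bv_{ij}$ have a Gram matrix that dominates~$\bI$, and different~$j$ give orthogonal subspaces. Thus, $f(\{o_1,\dots,o_k\})\ge k^2/2$ and the loss is at least~$k/8$.

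(b) Let~$m=\lceil k/2\rceil$, $1+\tau=\sqrt{\log\gamma}\ge\eu$, and~$\nu=\nu_\tau(\calG_m)$. Residual SNRs only decrease as the design grows, so each of the first~$m$ steps raised~$\log\det\bY_t$ by at least~$\nu\log(1+\tau)$. Combining~\eqref{E:log} with~$1+\log(1+x)\le\log(2\gamma)+(1+x)/(2\gamma)$ gives
\[
 \log(1+x)\le\frac{x}{1+x}\log(2\gamma)+\frac x{2\gamma}.
\]
Summing over the eigenvalues of~$\bY_m-\bI$, whose trace is at most~$m\gamma$, yields
\[
 m\nu\log(1+\tau)\le\log\det\bY_m\le r(\calG_m)\log(2\gamma)+\frac m2 .
\]
If~$\nu\ge1$, the last term is at most half of the left-hand side. In all cases, then,
\[
 \nu\le\frac{4\,r(\calG_m)\log(2\gamma)}{m\log\log\gamma}.
\]
The claim follows from Proposition~\ref{T:residual} with~$\kappa=1$ and~$s=\lfloor k/2\rfloor\ge k/3$.
\end{proof}

\end{document}
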